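# Bellman Concavity Suffices for Efficient RL with Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning (RL) in Markov decision processes (MDPs) where the Bellman backup of each linear function of the features is only required to be *concave* in the features. This relaxation of linear Bellman completeness admits unknown, nonparametric dynamics and rewards. Any value class that covers it has metric entropy exponential in the feature dimension $d$. Nevertheless, for deterministic transitions, a fixed start, convex action sets and noisy rewards, we learn an $\varepsilon$-optimal policy from $\widetilde O(\mathrm{poly}(d,H)/\varepsilon^2)$ episodes in polynomial time, where $H$ is the horizon. The algorithm only maximizes over and mixes actions at visited states. No norm bound, Lipschitz constant or reachability parameter enters the guarantee, and inverse-polynomial misspecification and disturbances are tolerated. Allowing arbitrary random starts, nonconvex action sets, or convex backups makes the problem exponentially hard.

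## 1 Introduction

Guarantees for RL in large state spaces usually start from a small class of functions that contains the relevant values or models. The learner identifies a good member of the class, and its sample complexity scales with the size of the class. This paper gives a high-dimensional setting in which exploration is efficient although no small value class exists.

**Linear Bellman completeness.** Given features $\phi_h(x,a)\in\mathbb R^d$, an MDP is linear Bellman complete if the map
$$(x,a)\mapsto \mathbb E\big[\max_{a'}\theta^\top\phi_{h+1}(x_{h+1},a')\mid x_h=x,\ a_h=a\big]$$
is linear in $\phi_h(x,a)$ for every $\theta$. For deterministic transitions, Mhammedi, Rakhlin and Okolo (2026) gave an efficient algorithm that uses only an argmax oracle over actions and no bound on value parameters. Fan (2026) handles stochastic transitions when such a bound is available. Both algorithms rely on fitting the relevant value functions by linear regression.

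**Beyond completeness.** Ordinary features of control problems destroy this linearity.

- *Capacity limits.* If an input must satisfy $0\le a\le\min\{x,1\}$, its largest value is already nonlinear in the stock $x$.
- *Diminishing returns.* If the next stock is an unknown concave function of the current inputs, the backups lie in no fixed finite-dimensional space.

In both cases the backups are still concave. Treating the curvature as misspecification leaves a constant error. Regressing over all concave functions takes exponentially many samples. This leads to our question:

> *Is concavity of the backups, rather than linearity, enough for RL in polynomial time?*

**Our setting and contributions.** We call this condition *Bellman concavity*. The answer is yes for deterministic and nearly deterministic systems with convex action sets.

1. Theorem 4.3 gives a polynomial-time algorithm with the parametric rate $\varepsilon^{-2}$, for unknown dynamics and unknown concave rewards. Its bounds are invariant under affine changes of the features.
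2. The theorem tolerates an inverse-polynomial error $\eta$ in the assumption, without any stability hypothesis.
3. For affine backups, the action sets can be arbitrary (Corollary 4.4). For a fixed start, this makes the guarantee of Mhammedi et al. robust to misspecification and removes its remaining norm assumptions.
4. Proposition 4.5 shows that no small value class covers the setting, and that three natural relaxations of it are intractable.

One of those relaxations is an arbitrary random start, which the two results above allow under linearity. Our theorem therefore does not contain them in that respect, and no theorem for Bellman concavity can. Our exponents in $d$ and $H$ are large, and we have not optimized them.

**Organization.** Section 2 defines the setting, Section 3 explains the approach, and Section 4 states the algorithm and results. Related work and the remaining proofs are in the appendix.

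## 2 Preliminaries

We consider an episodic MDP with horizon $H$ and known features $\phi_h$. Rewards lie in $[0,1]$ and have unknown means $r_h(x,a)$. The available actions may depend on the state.

Each pair $(x,a)$ has a set of *possible successors*, which carries its unknown transition law. We add a dummy pair at layer $0$, with feature $0$, whose successors are the possible initial states. Throughout, $x$ ranges over reachable states only. Put $Z_0=\{0\}$ and
$$A_h(x)=\{\phi_h(x,a):a\},\qquad Z_h=\operatorname{conv}\bigcup_x A_h(x),\qquad \operatorname{wid}_h(\theta)=\sup_{z,z'\in Z_h}\theta^\top(z-z').$$
We take each $A_h(x)$ to be compact and each $Z_h$ to be bounded. The learner knows neither $Z_h$ nor a bound on it.

**Definition 2.1 (Bellman concavity).** The MDP is *$\eta$-Bellman concave* if both of the following hold.

1. For every $0\le h<H$ and $\theta\in\mathbb R^d$, there is a concave $g:Z_h\to\mathbb R$ such that, for all $(x,a)$ and all possible successors $x'$,
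$$\Big|g(\phi_h(x,a))-\max_{a'}\theta^\top\phi_{h+1}(x',a')\Big|\le\eta\operatorname{wid}_{h+1}(\theta).$$
2. For every $h\in[H]$, there is a concave $\bar r_h:Z_h\to[0,1]$ with $|r_h(x,a)-\bar r_h(\phi_h(x,a))|\le\eta$ for all $(x,a)$.

The case $\eta=0$ describes deterministic systems with a fixed start. A positive $\eta$ allows misspecification and small random disturbances. Unlike the usual inherent Bellman error, $\eta$ is measured for each successor, and relative to the reachable features.

**Assumption 2.2 (Convex actions).** Each $A_h(x)$ is convex.

**Action oracles.** At a visited state, the learner can compute $\arg\max_a\theta^\top\phi_h(x,a)$. It can also *mix* two actions, obtaining an action whose feature is a prescribed convex combination of theirs. If the features are affine in the action, mixing is averaging. We count oracle calls and real arithmetic operations, including square roots.

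**Examples.** With a fixed start and any concave rewards, the following systems have $\eta=0$.

- *Constrained linear control.* Let $x'=Mx+Na$ with $M,N$ unknown, and let $\phi(x,a)=(x,a)$. The admissible pairs form a compact convex set, with an admissible action at every reachable state. Maximizing a linear function over a slice of this set gives a concave function of $x'$, and hence of $(x,a)$.
- *Production economies.* Given stocks $x\ge0$, choose activities $a$ from a compact convex set containing $0$, subject to $Ma\le x$. Let $\phi(x,a)=a$ and $x'=\psi(a)$, where the coordinates of $\psi$ are arbitrary unknown nonnegative concave functions. The maximum over $a'$ is concave and nondecreasing in $x'$, and hence concave in $a$.

**Goal.** We seek a policy, possibly with memory, whose expected return is within $\varepsilon$ of optimal.

## 3 Algorithmic Framework and Challenges

Like Mhammedi et al. (2026), we first build a spanner for each layer and then optimize the reward. Their planning step, fitted $Q$-iteration, is unavailable here. We search over paths of features instead.

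**The convex relaxation.** Let $G_h$ be the convex hull of all pairs $(\phi_{h-1}(x,a),z')$ with $z'\in A_h(x')$ for a possible successor $x'$ of $(x,a)$. Call $(z_1,\dots,z_j)$ a *relaxed path* if $(z_{\ell-1},z_\ell)\in G_\ell$ for all $\ell\le j$, where $z_0=0$. Relaxed paths of a given length form a convex set containing the feature path of every episode. For $z\in Z_h$, define
$$f_\theta(z)=\sup\{\theta^\top z':(z,z')\in G_{h+1}\}.$$

**Lemma 3.1.** *The function $f_\theta$ is concave, with values in an interval of length $\operatorname{wid}_{h+1}(\theta)$. For every possible successor $x'$ of $(x,a)$,*
$$0\le f_\theta(\phi_h(x,a))-\max_{a'}\theta^\top\phi_{h+1}(x',a')\le2\eta\operatorname{wid}_{h+1}(\theta).$$

**Proof.** All but the last inequality follow from the definition of $G_{h+1}$. The inequality $\theta^\top z'\le g(z)+\eta\operatorname{wid}_{h+1}(\theta)$ holds for the pairs generating $G_{h+1}$. Since $g$ is concave, it holds on all of $G_{h+1}$. Now apply Definition 2.1 at $(x,a)$. ∎

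**Why convexity alone is not enough.** Membership-oracle methods start from a known ball inside the feasible set. Here the set of paths may lie in an unknown affine subspace, and it may be arbitrarily thin. A constraint at layer $h$ can be examined only after steering the system there. Finally, a steering error changes the next action set, so a bound based on Lipschitz constants would multiply errors over $H$ layers.

**Spanners made of episodes.** A *spanner at layer $\ell$* consists of pairs of recorded full-length feature paths $(z^{\ell,i,+},z^{\ell,i,-})$, for $i\le k_\ell$. We require the differences
$$b_{\ell,i}=z^{\ell,i,+}_\ell-z^{\ell,i,-}_\ell$$
to form a basis of $\operatorname{span}(Z_\ell-Z_\ell)$ in which every element of $Z_\ell-Z_\ell$ has coordinates in $[-4,4]$.

Suppose spanners are known at layers $1,\dots,h$. List their paths, and pad the list with any recorded episode until it has $m=2dH$ entries. Identify the affine hull of $Z_\ell$ with $\mathbb R^{k_\ell}$, using the basis $(b_{\ell,i})_i$ and *the average of the listed paths as the origin*. Scalings and Euclidean norms $|\cdot|$ refer to these coordinates unless stated otherwise. Then $Z_\ell$ has diameter at most $D=4\sqrt d$, and paths lie in $\mathbb R^n$ with $n=\sum_{\ell\le h}k_\ell\le m/2$.

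For $\beta=(\beta_1,\dots,\beta_h)\in\mathbb R^n$, define
$$B\beta=\sum_{\ell,i}\beta_{\ell,i}\,(z^{\ell,i,+}-z^{\ell,i,-}),$$
truncated to the length in use. We always have $|(B\beta)_\ell|\le mD\|\beta\|_\infty$. If $\beta$ is supported on block $\ell$, then $(B\beta)_\ell=\beta_\ell$. Moreover, for $t\in[0,1]$,
$$y\text{ relaxed and }\|\beta\|_\infty\le t/m\quad\Longrightarrow\quad(1-t)y+B\beta\text{ relaxed}.\tag{1}$$
Indeed, this is a convex combination with weight $1-t$ on $y$, weights $t/m\pm\beta_{\ell,i}$ on the spanner paths, and weight $t/m$ on each padding entry.

**Handling error compounding.** Property (1) turns the spanners into a feedback controller. We reserve a small weight for the recorded episodes. When the system misses its target at layer $\ell$, we shift weight among those episodes so that the plan passes *exactly* through the point reached. The new plan is still relaxed, so the next step inherits no error. Each miss uses a little of the reserve, and the errors add instead of multiplying.

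## 4 An Efficient Algorithm

Fix $h$ and spanners at layers $1,\dots,h$. All tolerances are set in Appendix B. In particular, $\alpha$ is the reserved weight and $\nu=\alpha/m$. We use two elementary routines from Appendix H.

- $\mathrm{Reach}(t,\Delta)$ acts at the current state. It returns either an action whose feature is within $\Delta$ of $t$, or a unit vector $\theta$ with $\theta^\top t\ge\max_a\theta^\top\phi(x,a)+\Delta/2$.
- $\mathrm{Slope}(f,u,\rho,\kappa)$ uses approximate values of a concave $f$. It returns a point $v$ with $\|v-u\|_\infty\le\rho$ and an approximate supergradient $p$ at $v$.

**Following a path.** The first algorithm is the controller described above.

> **Algorithm 1: $\mathrm{Track}(w_{1:j})$**
>
> Set $\beta\gets0$. For $\ell=1,\dots,j$:
> 1. Set $t\gets w_\ell+(B\beta)_\ell$.
> 2. Play the action returned by $\mathrm{Reach}(t,\xi)$, and let $z_\ell$ be its feature.
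> 3. Set $\beta_\ell\gets z_\ell-t$.

**Testing a path.** Given any $y\in\mathbb R^n$, Probe tries to realize a slightly shrunken copy of it, adding one layer per episode. If it fails, it separates $y$ from all relaxed paths.

> **Algorithm 2: $\mathrm{Probe}(y)$**
>
> Set $\beta\gets0$ and let $z$ be the empty path. For $j=0,\dots,h-1$:
> 1. Set $\beta\gets(1-\alpha)\beta$ and $\omega\gets(1-\alpha)^{j+1}y+B\beta$.
> 2. In a new episode, run $\mathrm{Track}((1-\alpha)z)$ and then call $\mathrm{Reach}(\omega_{j+1},\Delta)$.
> 3. If an action is returned, play it. Replace $z$ by the $j+1$ features of this episode, and set $\beta_{j+1}\gets z_{j+1}-\omega_{j+1}$.
> 4. If a vector $\theta$ is returned, set $(v,p)\gets\mathrm{Slope}(f_\theta,\omega_j,\rho_1,\rho_1)$. **Return the cut** $c$ with $c_j=p$, $c_{j+1}=-\theta$ and all other blocks zero.
>
> **Accept**, and return the policy $\pi_y=\mathrm{Track}((1-\alpha)z)$.

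To evaluate $f_\theta(\omega_j+e)$ in Step 4, place $e$ in block $j$, run $\mathrm{Track}((1-\alpha)z+Be)$, and maximize $\theta^\top\phi_{j+1}$ at the state reached. If $Z_j$ is a point, $p$ is the empty vector.

**Optimizing.** A *task of range $R$* consists of a concave function $F$ on $Z_1\times\dots\times Z_h$ and a quantity $Y$ observed in each episode. Each takes values in an interval of length $R$, and under every policy
$$|\mathbb EY-\mathbb EF(z_{1:h})|\le2\eta R.$$
The learner need not know $R$.

Put $q=(1-\alpha)^{h+1}$ and $\Phi(y)=F(qy)$. To *evaluate* $y$, call $\mathrm{Probe}(y)$. If it accepts, let $\widehat\Phi(y)$ be the average of $Y$ over $\widetilde O(\sigma^{-2})$ runs of $\pi_y$.

> **Algorithm 3: $\mathrm{Optimize}$, with relative accuracy $\tau$**
>
> Let $E$ be the ball of radius $2D\sqrt H$ about $0$. Repeat for $O(m^2\log(m/\tau))$ rounds, using in Steps 1–2 coordinates in which $E$ is the unit ball:
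> 1. With $t_j=(J+j)/(8mJ)$ for $0\le j\le J$, compute $\lambda_j=\widehat\Phi(0)-\min_{i,\pm}\widehat\Phi(\pm t_je_i)$.
> 2. Take the first $j<J$ with $\lambda_{j+1}\le2\lambda_j$, and let $u$ attain the minimum defining $\lambda_j$. Set $(v,p)\gets\mathrm{Slope}(\Phi,u,\gamma/(48m),\gamma/48)$ and select the half-space $\{y':p^\top(y'-v)\ge0\}$. If there is no such $j$, or if $p=0$, leave the loop.
> 3. If evaluating some $y$ produces a cut $c$, interrupt Steps 1–2 and select $\{y':c^\top(y'-y)\ge0\}$ instead.
> 4. Replace $E$ by the smallest ellipsoid containing its intersection with the selected half-space.
>
> Return $\pi_y$ for the accepted center $y$ with the largest estimate. If $n=0$ or no center was accepted, return any policy.

Below, $C$ denotes a sufficiently large universal constant, and $\widetilde O$ hides powers of $\log(dH/(\varepsilon\delta))$, with $\tau$ in place of $\varepsilon$ where appropriate.

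**Lemma 4.1 (Guarantee of Optimize).** *Let $\tau,\delta\in(0,1)$ and $\eta\le(\tau/m)^C$. With probability at least $1-\delta$, Optimize returns a policy whose feature path satisfies, on every run,*
$$F(z_{1:h})\ge\sup_{z^\star\text{ relaxed}}F(z^\star)-\tau R.$$
*It uses $\widetilde O(m^{21}/\tau^2)$ episodes and $\mathrm{poly}(m,1/\tau,\log(1/\delta))$ time.*

**Phase I: exploration.** The error in Lemma 4.1 is relative to the unknown range. Applying it to $f_\theta$ therefore explores every direction of the next layer equally well, however thin that direction is.

**Lemma 4.2 (Extending the spanners).** *Suppose $\eta\le(8m)^{-C}$ and spanners are known at layers $1,\dots,h$, where $0\le h<H$. Then $O(d^2\log(2d))$ successful calls to Optimize with $\tau=1/8$ yield a spanner at layer $h+1$.*

**Phase II: policy optimization.** With all $H$ spanners known, call Optimize with $F=\sum_h\bar r_h$, with $Y$ the total reward, and with $\tau=\varepsilon/(2H)$.

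**Theorem 4.3 (Main guarantee).** *Let $\varepsilon,\delta\in(0,1)$. Suppose the MDP satisfies Assumption 2.2 and is $\eta$-Bellman concave with $\eta\le(\varepsilon/(2dH))^C$. With probability at least $1-\delta$, the two phases return an $\varepsilon$-optimal policy using*
$$\widetilde O\big((dH)^{23}/\varepsilon^2\big)$$
*episodes and $\mathrm{poly}(d,H,1/\varepsilon,\log(1/\delta))$ operations and oracle calls. The policy also runs in polynomial time.*

**Corollary 4.4 (Approximate completeness with arbitrary actions).** *Suppose the transitions are deterministic and the start is fixed. Suppose Definition 2.1 holds with affine $g$ and $\bar r_h$, and with $\eta$ as in Theorem 4.3. Then an $\varepsilon$-optimal policy can be learned, with probability at least $1-\delta$, in polynomial time from $\widetilde O(\mathrm{poly}(d,H)/\varepsilon^2)$ episodes. Neither Assumption 2.2 nor mixing is needed.*

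**Proposition 4.5 (Limits).**

*(a) There is a family of MDPs covered by Theorem 4.3, with $H=2$, $\eta=0$, common features and a known linear reward, for which any class approximating every $Q^\star_1$ uniformly within $1/3$ has log-cardinality $e^{\Omega(d)}$.*

*(b) With $\eta=0$, expected suboptimality below $1/4$ requires:*

1. *$e^{\Omega(d)}$ episodes if arbitrary random starts are allowed;*
2. *$\Omega(2^H)$ episodes if Assumption 2.2 is dropped;*
3. *$e^{\Omega(d)}$ episodes if the backups are convex instead of concave.*

# Appendix

# Part I: Additional Related Work

## A Related Works

**Linear function approximation.** Zanette et al. (2020) proved statistical guarantees under low inherent Bellman error. Efficient algorithms under completeness were given by Golowich and Moitra (2024) for a constant number of actions, and by Wu et al. (2024) for deterministic transitions with an oracle over all state-action pairs. Mhammedi et al. (2026) removed that oracle. Fan (2026) allows stochastic transitions and any finite action set, at a cost polynomial in a coefficient bound.

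**Deterministic systems.** Wen and Van Roy (2013) and Du et al. (2020) use value classes of bounded eluder dimension. Ke, Zhang and Wang (2026) assume that every policy has a linear $Q$-function. The functions in the proof of Proposition 4.5(a) shatter exponentially many points, so these results give no polynomial bound in our setting.

**Convex dynamics.** Systems with convex transition graphs are classical in growth theory (Gale, 1967). Dual dynamic programming (Pereira and Pinto, 1991) plans in convex multistage problems using cuts from a known model. Combinations of recorded trajectories appear in the fundamental lemma of Willems et al. (2005) and in learning model predictive control (Rosolia and Borrelli, 2017), both for linear dynamics. These are the closest antecedents of Track that we know.

**Zeroth-order optimization.** Algorithm 3 follows the shallow-cut approach of Nemirovski and Yudin (1983), developed for noisy values by Agarwal et al. (2013). Belloni et al. (2015) treat approximately convex objectives by annealing. Slope adapts the random finite differences of Lee, Sidford and Vempala (2018). Reach is a variant of Gilbert's (1966) algorithm, and the determinant argument for spanners is due to Awerbuch and Kleinberg (2008). Our contribution is the use of Track and Probe to make these tools work in an unknown system, at polynomial precision and without conditioning assumptions.

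# Part II: Proofs

## B Choice of Parameters

Given $\tau$, set
$$\alpha=\frac{\tau}{8H},\qquad\nu=\frac\alpha m,\qquad\Lambda=\frac{2D}\nu,\qquad\tau_1=\frac\tau{64m^2},\qquad J=\Big\lceil\log_2\frac2{\tau_1}\Big\rceil,$$
$$\gamma=\frac1{8m^2J},\qquad\sigma=\frac{(\gamma/48)^2\tau_1}{640m^3},\qquad\Delta=\frac{\sigma\nu}{24m^2D},\qquad\mu=\frac\Delta{12\Lambda},$$
$$\rho_1=\frac\Delta{16\Lambda D},\qquad\zeta=\frac{\rho_1^3}{320m^2},\qquad\xi=\frac\zeta{mD}.$$
Our only requirement on the error is $\eta<\xi/(4D)$. This follows from $\eta\le(\tau/m)^C$.

The argument for (1) also gives $(1-\alpha)Z_\ell+[-\nu,\nu]^{k_\ell}\subseteq Z_\ell$. Define the convex sets
$$Z_\ell^\circ=(1-\alpha)Z_\ell+[-\nu/2,\nu/2]^{k_\ell},\qquad Z^\circ=\prod_{\ell\le h}Z_\ell^\circ.$$
If a concave function varies by at most $R$ on a ball of radius $s$, its supergradients at the center have norm at most $R/s$. Consequently,
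$$F\text{ is }(2R/\nu)\text{-Lipschitz on }Z^\circ,\qquad f_\theta\text{ is }\Lambda\text{-Lipschitz on }Z^\circ_j\text{ for }|\theta|=1,\tag{2}$$
and the same bounds hold for their supergradients on these sets.

## C Guarantees of Track and Probe

**Lemma C.1.** *Let $w=(1-\alpha)y+B\beta^0$, where $y$ is relaxed and $\|\beta^0\|_\infty\le\nu/4$. On every run of $\mathrm{Track}(w)$, each call to Reach returns an action, and $|z_\ell-w_\ell|\le\zeta$ for all $\ell$.*

**Proof.** We show by induction that after step $\ell$,
$$\|\beta\|_\infty\le\xi\qquad\text{and}\qquad z_\ell=(w+B\beta)_\ell.$$
This is trivial at layer $0$. Suppose it holds after step $\ell-1$. Since $\|\beta^0+\beta\|_\infty\le\nu$, the path $w+B\beta$ is relaxed by (1). Thus the next target satisfies $(z_{\ell-1},t)\in G_\ell$. For every unit $\theta$, Lemma 3.1 gives
$$\theta^\top t\le f_\theta(z_{\ell-1})\le\max_a\theta^\top\phi_\ell(x_\ell,a)+2\eta D.$$
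As $2\eta D<\xi/2$, Reach cannot return a vector. Hence $|z_\ell-t|\le\xi$, and setting $\beta_\ell=z_\ell-t$ restores both claims. Finally, $|z_\ell-w_\ell|=|(B\beta)_\ell|\le mD\xi=\zeta$. ∎

Recorded paths are relaxed, and $2\rho_1\le\nu/4$. So Lemma C.1 covers every call to Track made by Probe.

**Lemma C.2.** *For any $y\in\mathbb R^n$, unless the call to Slope fails, the following hold.*

1. *If Probe returns a cut $c$, then $c\ne0$ and $c^\top(z^\star-y)\ge\mu|c|$ for every relaxed $z^\star$.*
2. *If Probe accepts, then $qy\in Z^\circ$, and every run of $\pi_y$ produces a path $z'$ with $|F(z')-\Phi(y)|\le\sigma R/6$.*

**Proof.** The updates ensure that $\|\beta\|_\infty\le\Delta$ throughout, and that $\omega_j=(1-\alpha)z_j$ after Step 1.

*Cuts.* Suppose round $j$ produces $\theta$. By Lemma 3.1, Lemma C.1 and (2), each evaluation of $f_\theta$ has error at most
$$2\eta D+\Lambda\zeta\le2\Lambda\zeta=\frac{\Lambda\rho_1^3}{160m^2}\le\frac\Delta8.$$
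The episode in Step 2 is such an evaluation at $\omega_j$. The guarantee of Reach therefore gives
$$f_\theta(\omega_j)\le\theta^\top\omega_{j+1}-3\Delta/8.$$

By Lemma H.2, $p$ is within $\rho_1\Lambda$ of a supergradient at a point $v$ with $|v-\omega_j|\le\sqrt d\,\rho_1$. For all $u\in Z_j$, it follows that
$$\begin{aligned}f_\theta(u)&\le f_\theta(\omega_j)+p^\top(u-\omega_j)+\rho_1\Lambda D+2\Lambda\sqrt d\,\rho_1\\&\le f_\theta(\omega_j)+p^\top(u-\omega_j)+\Delta/8.\end{aligned}$$
This also holds trivially when $Z_j$ is a point. Combining the last two displays, every $(u,u')\in G_{j+1}$ satisfies
$$p^\top(u-\omega_j)-\theta^\top(u'-\omega_{j+1})\ge\Delta/4.\tag{3}$$

Now apply to $z^\star$ the same corrections that were applied to $y$, by setting
$$\omega^\star=(1-\alpha)^{j+1}z^\star+B\beta.$$
This path is relaxed by (1), since $\Delta\le\nu$. The accumulated corrections cancel in the difference:
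$$\omega^\star-\omega=(1-\alpha)^{j+1}(z^\star-y).$$
Applying (3) to $(\omega_j^\star,\omega_{j+1}^\star)$ gives $c^\top(z^\star-y)\ge\Delta/4$. Since $1\le|c|\le2\Lambda+1\le3\Lambda$, the first claim follows.

*Acceptance.* When layer $\ell$ is first reached, $z_\ell$ is within $mD\Delta$ of $(1-\alpha)^\ell y_\ell$. Each later round multiplies $z_\ell$ by $1-\alpha$ and perturbs it by at most $\zeta$. A run of $\pi_y$ does the same. Thus both $(1-\alpha)z_\ell$ and $z'_\ell$ are within
$$mD\Delta+(H+1)\zeta\le2mD\Delta\le\nu/2$$
of $qy_\ell$. Also, $z'_\ell$ is within $\zeta$ of $(1-\alpha)z_\ell$. So $qy$ and $z'$ lie in $Z^\circ$, and
$$|z'-qy|\le2m^2D\Delta=\sigma\nu/12.$$
The second claim follows from (2). ∎

## D Guarantee of Optimize (Lemma 4.1)

The cases $R=0$ and $n=0$ are trivial. Otherwise, fix a relaxed path $z^\star$ whose value is within $\sigma R$ of the supremum. The function $\Phi$ is concave on the convex set $\{y:qy\in\prod_\ell Z_\ell\}$, which contains all accepted points.

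At an accepted point, the mean of $Y$ is within $\sigma R/6+2\eta R\le\sigma R/2$ of $\Phi(y)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate satisfies
$$|\widehat\Phi(y)-\Phi(y)|\le\sigma R,$$
and every call to Slope whose hypotheses hold succeeds. We work on this event.

**A ball of good points.** Let $\mathcal B$ be the ball of radius $\mu$ about $z^\star$. Since $0\in Z_\ell$ and $q\le1-\alpha$, we have $q\mathcal B\subseteq Z^\circ$. Concavity and (2) give, for $y\in\mathcal B$,
$$\Phi(y)\ge F(z^\star)-(1-q)R-2R\mu/\nu\ge F(z^\star)-\tau R/2.$$
Call a center *good* if it is accepted and its $\Phi$-value is at least $F(z^\star)-3\tau R/4$.

We claim that, until a good center occurs, each round selects a half-space containing $\mathcal B$. Initially $\mathcal B\subseteq E$, so this keeps $\mathcal B$ inside $E$.

For cuts from Probe, the claim is Lemma C.2. So consider a round in which all evaluations are accepted and the center is not good. Use the coordinates in which $E$ is the unit ball. Then
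$$\Phi(y)\ge\Phi(0)+\tau R/4\qquad\text{for all }y\in\mathcal B.\tag{4}$$

**A suitable scale exists.** Let $P_j=\operatorname{conv}\{\pm t_je_i\}$. A concave function attains its minimum over $P_j$ at a vertex, and $\Phi(y)\le2\Phi(0)-\Phi(-y)$. Hence
$$|\Phi(y)-\Phi(0)|\le\lambda_j+2\sigma R\qquad\text{for all }y\in P_j.\tag{5}$$
Take $y\in\mathcal B$ and $t=1/(8m^2)$, so that $-ty\in P_0$. By concavity and (4),
$$\Phi(0)-\Phi(-ty)\ge t(\Phi(y)-\Phi(0))\ge2\tau_1R.$$
Thus $\lambda_0\ge\tau_1R$. Since $\lambda_J\le2R\le2^J\tau_1R$, the index $j$ in Step 2 exists. It is the first such index, so
$$\lambda:=\lambda_j\ge\tau_1R\ge8\sigma R.$$

**The estimated slope gives a valid cut.** The ball of radius $\gamma$ about $u$ lies in $P_{j+1}$, where $\Phi$ varies by at most $6\lambda$ by (5). So $\Phi$ is $(12\lambda/\gamma)$-Lipschitz on the ball of radius $\gamma/2$ about $u$. This ball contains the cube used by Slope.

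Lemma H.2 tolerates evaluation errors up to $(\gamma/48)^2\lambda/(640m^3)$, which is at least $\sigma R$. It gives $|p-p^\star|\le\lambda/4$ for a supergradient $p^\star$ at $v$. Since $|v-u|\le\gamma/48$,
$$\Phi(v)\le\Phi(u)+\lambda/4\le\Phi(0)-\lambda/2.$$
For $y\in\mathcal B$, (4) now gives $(p^\star)^\top(y-v)>\lambda/2$. As $|y-v|\le2$, we get $p^\top(y-v)>0$. In particular $p\ne0$, and the claim is proved.

**Termination and cost.** Each selected hyperplane passes within $1/(4m)\le1/(2n)$ of the center of the unit ball. Such a shallow cut admits an explicit ellipsoid update that multiplies the volume by $e^{-\Omega(1/n)}$ (Grötschel, Lovász and Schrijver, 1988, Section 3.3). The volume cannot fall below that of $\mathcal B$. A good center therefore occurs within
$$O\big(n^2\log(2D\sqrt H/\mu)\big)=O(m^2\log(m/\tau))$$
rounds.

Choosing the largest estimate loses at most $2\sigma R$, and running its policy loses at most $\sigma R/6$. Including the choice of $z^\star$, the total loss is at most $(3\tau/4+4\sigma)R\le\tau R$.

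Each round makes $\widetilde O(m)$ evaluations. Each evaluation uses $\widetilde O(m+\sigma^{-2})=\widetilde O(m^{18}/\tau^2)$ episodes. This gives the episode bound, and Lemma H.1 gives the time bound. ∎

## E Spanner Construction (Lemma 4.2)

Here we use the original feature coordinates at layer $h+1$.

**Relative linear optimization.** For $\theta\in\mathbb R^d$, take
$$F(z)=f_\theta(z_h),\qquad Y=\max_a\theta^\top\phi_{h+1}(x_{h+1},a).$$
By Lemma 3.1, this is a task of range $R=\operatorname{wid}_{h+1}(\theta)$. Run the policy from Optimize, act greedily for $\theta$ at layer $h+1$, and finish the episode arbitrarily. Every reachable feature lies on a relaxed path, so the recorded feature satisfies
$$\theta^\top z_{h+1}\ge\sup_{z\in Z_{h+1}}\theta^\top z-R/8-2\eta R.$$
Doing the same for $-\theta$ and subtracting gives a difference $b(\theta)$ of recorded features with
$$\theta^\top b(\theta)\ge\operatorname{wid}_{h+1}(\theta)/2.$$

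**Finding a basis.** Let $L=\operatorname{span}(Z_{h+1}-Z_{h+1})$. Repeat the following $d$ times. Choose $\theta\ne0$ orthogonal to all stored vectors. If $\theta^\top b(\theta)>0$, store $b(\theta)$. Otherwise $\theta\in L^\perp$, and we store $\theta$.

The $d$ stored vectors are independent, and each lies in $L$ or $L^\perp$. Hence the stored differences $b_1,\dots,b_k$ form a basis of $L$. Let $\theta_1,\dots,\theta_k$ be the directions that produced them, and put
$$\mathrm{Vol}=\Big|\det\big(\theta_i^\top b_j/\operatorname{wid}_{h+1}(\theta_i)\big)_{i,j}\Big|.$$
The matrix is triangular with diagonal entries at least $1/2$, so $\mathrm{Vol}\ge2^{-k}$. For any choice of differences its entries lie in $[-1,1]$, so $\mathrm{Vol}\le k!$.

**Improving the basis.** Let $\theta^i$ represent the $i$th coordinate functional of the current basis. Whenever $(\theta^i)^\top b(\theta^i)>2$, replace $b_i$ by $b(\theta^i)$. This more than doubles $\mathrm{Vol}$, so it happens $O(d\log(2d))$ times. Once a full scan makes no replacement, $\operatorname{wid}_{h+1}(\theta^i)\le4$ for all $i$. This is the spanner property. ∎

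## F Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** Divide $\delta$ among the $O(Hd^2\log(2d))$ calls to Optimize. Enlarge $C$ so that the hypothesis on $\eta$ covers both values of $\tau$. By Lemma 4.2 and induction, Phase I finds all spanners using $\widetilde O(Hd^2m^{21})$ episodes.

The task in Phase II has range $H$. Let $F^\star$ be its supremum over relaxed paths. By Lemma 4.1, every run of the output satisfies
$$\sum_h\bar r_h(z_h)\ge F^\star-\varepsilon/2.\tag{6}$$
Its expected return is thus at least $F^\star-\varepsilon/2-H\eta$. Every policy produces relaxed paths, so the optimal expected return is at most $F^\star+H\eta$. The gap is at most $\varepsilon/2+2H\eta\le\varepsilon$. Phase II uses $\widetilde O(H^2m^{21}/\varepsilon^2)$ episodes. ∎

**Proof of Corollary 4.4.** We simulate an MDP with convex actions.

- A state at layer $h$ is a distribution on at most $dH+1$ action sequences of length $h-1$.
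- An action is a finitely supported distribution on their one-step extensions, with the given marginal. Its feature is the mean of $\phi_h$.
- Its reward is obtained by drawing one sequence, replaying it, and observing the $h$th reward.
- The next state is obtained by Carathéodory reduction to at most $dH+1$ sequences, preserving the mean of the whole history $(\phi_1,\dots,\phi_h)$.

The new feature sets are weighted Minkowski sums of the sets $\operatorname{conv}A_h(x)$, so they are compact and convex. Argmax acts separately on each sequence, and mixing averages distributions. By replay, one simulated episode costs $O(dH^2)$ real episodes.

The sets $Z_h$ are unchanged, because point masses are reachable. Affine functions commute with averaging, so the new MDP is $\eta$-Bellman concave.

Apply Theorem 4.3 and run its output once. The final distribution on action sequences has mean features $z_{1:H}$ satisfying (6). Since each $\bar r_h$ is affine, playing a sequence drawn from it earns at least $F^\star-\varepsilon/2-H\eta$ in expectation. The original optimum is at most $F^\star+H\eta$. ∎

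## G Proof of Proposition 4.5

For a uniformly random unit vector $v\in\mathbb R^d$ and any $|z|\le1$, the spherical cap bound gives $\mathbb P[v^\top z>1/2]\le e^{-d/8}$. Hence there are $N=e^{\Omega(d)}$ unit vectors $v_i$ with pairwise inner products at most $1/2$.

For a function $\psi$ from the unit ball to $[0,1]$, define a two-step MDP $M_\psi$. The first action is a point $z$ of the ball, with feature $z$ and reward $0$. It leads to the state $x=\psi(z)$. The second action is $a\in[0,1]$, with feature $xa\,e_1$ and reward $xa$. Then $Q_1^\star=\psi$, and every backup from the second layer is a nonnegative multiple of $\psi$.

**Part (a).** For $S\subseteq[N]$, let
$$\psi_S(z)=1-\max\big(\{0\}\cup\{2v_i^\top z-1:i\in S\}\big).$$
These functions are concave, and $\psi_S(v_i)=\mathbb 1\{i\notin S\}$. They are pairwise at uniform distance $1$, so an approximating class has at least $2^N$ members.

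**Part (b1).** Let $H=1$, and draw the initial state $i$ uniformly from $[N]$. Action $a\in[-1,1]$ has feature $(v_i,a)\in\mathbb R^{d+1}$ and reward $(1+s_ia)/2$, for independent uniform signs $s_i$. This reward is the restriction of the concave function
$$\bar r(v,a)=\min\Big\{1,\ \min_i\big[(1+s_ia)/2+2(1-v_i^\top v)\big]\Big\}.$$
After at most $N/2$ episodes, at least half the states are unseen. On those states the expected reward is $1/2$, while the optimum is $1$.

**Part (b2).** Take a binary tree of depth $H$, with reward $1$ at one uniformly random leaf and $0$ elsewhere. Give the state-action pairs distinct features on the unit circle. These are extreme points of their convex hull, so any function on them agrees there with its concave envelope. Thus Definition 2.1 holds with $\eta=0$. After $T$ episodes, the output reaches the rewarded leaf with probability at most $(T+1)/2^H$.

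**Part (b3).** Use $M_\psi$ with the convex function $\psi(z)=\max\{0,2v^\top z-1\}$, for a uniformly random unit vector $v$. The optimum is $1$. Observations do not depend on $v$ until an action with $v^\top z>1/2$ is played. After $T$ episodes, the expected return of the output is therefore at most $(T+1)e^{-d/8}$. ∎

# Part III: Auxiliary Results

## H Guarantees of Reach and Slope

**Lemma H.1.** *If the current feature set has diameter at most $D$ and $0<\Delta\le D$, then $\mathrm{Reach}(t,\Delta)$ can be implemented with $O(D^4/\Delta^4)$ oracle calls.*

**Proof.** Start from any action, with feature $z$, and repeat the following.

1. If $|t-z|\le\Delta$, return the action.
2. Otherwise let $\theta=(t-z)/|t-z|$, and let $v$ be the feature of the argmax action for $\theta$. If $\theta^\top(t-v)\ge\Delta/2$, return $\theta$.
3. Otherwise mix in the action with feature $v$, with weight $\Delta^2/(2D^2)$.

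In the third case, $\theta^\top(v-z)>|t-z|/2$. Therefore $|t-z|<2D$ and $(t-z)^\top(v-z)>\Delta^2/2$. The update lowers $|t-z|^2$ by at least $\Delta^4/(4D^2)$, which bounds the number of iterations. ∎

**Lemma H.2.** *Let $f$ be concave and $L$-Lipschitz on $u+[-2\rho,2\rho]^k$, where $k\le m$, and let $\kappa\in(0,1)$. Suppose evaluations have arbitrary errors of size at most $e=\kappa^2L\rho/(160m^2)$. Without knowing $L$, Slope uses $O(k\log(2/\delta))$ evaluations and returns $v\in u+[-\rho,\rho]^k$ and a vector $p$. With probability at least $1-\delta$, every supergradient $p^\star$ at $v$ satisfies $|p-p^\star|\le\kappa L$.*

**Proof.** Put $s=\kappa\rho/(8m)$ and
$$S(v)=\frac1s\sum_{i=1}^k\big(2f(v)-f(v+se_i)-f(v-se_i)\big)\ge0.$$
Draw $\lceil\log_2(1/\delta)\rceil$ independent uniform points of $u+[-\rho,\rho]^k$. Return the point $v$ with the smallest estimate of $S$, together with its estimated forward difference quotients $p$.

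Along a coordinate line, write $g(t)=f(t+s)-f(t)$, so that $|g|\le Ls$. Then
$$\int_{-\rho}^{\rho}\big(g(t-s)-g(t)\big)\,dt=\int_{-\rho-s}^{-\rho}g-\int_{\rho-s}^{\rho}g\le2Ls^2.$$
Hence $\mathbb ES\le kLs/\rho\le\kappa L/8$. By Markov's inequality and independence, some sampled point has $S\le\kappa L/4$ with probability at least $1-\delta$. Estimates of $S$ err by at most $4ke/s$, so the selected point has $S(v)\le\kappa L/4+8ke/s$.

Each $p_i^\star$ lies between the true forward and backward difference quotients. Therefore
$$|p-p^\star|\le S(v)+2ke/s\le\kappa L/4+10ke/s\le\kappa L.\qquad∎$$

## References

- A. Agarwal, D. P. Foster, D. Hsu, S. Kakade and A. Rakhlin (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*
- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- A. Belloni, T. Liang, H. Narayanan and A. Rakhlin (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT.*
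- S. Du, J. Lee, G. Mahajan and R. Wang (2020). Agnostic Q-learning with function approximation in deterministic systems. arXiv:2002.07125.
- C. Fan (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- D. Gale (1967). On optimal development in a multi-sector economy. *Rev. Econ. Stud.*
- E. Gilbert (1966). An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM J. Control.*
- N. Golowich and A. Moitra (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
- Y. Ke, Z. Zhang and R. Wang (2026). Frozen policy iteration: computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.
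- Y. T. Lee, A. Sidford and S. Vempala (2018). Efficient convex optimization with membership oracles. *COLT.*
- Z. Mhammedi, A. Rakhlin and N. Okolo (2026). End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- M. Pereira and L. Pinto (1991). Multi-stage stochastic optimization applied to energy planning. *Math. Program.*
- U. Rosolia and F. Borrelli (2017). Learning model predictive control for iterative tasks: a computationally efficient approach for linear system. *IFAC World Congress.*
- Z. Wen and B. Van Roy (2013). Efficient reinforcement learning in deterministic systems with value function generalization. arXiv:1307.4847.
- J. Willems, P. Rapisarda, I. Markovsky and B. De Moor (2005). A note on persistency of excitation. *Systems Control Lett.*
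- R. Wu, A. Sekhari, A. Krishnamurthy and W. Sun (2024). Computationally efficient RL under linear Bellman completeness for deterministic dynamics. arXiv:2406.11810.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML.*
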